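# HOW MANY EVENTS A QUESTION HAS TO MENTION: DEMPSTER-SHAFER KNOWLEDGE ACQUISITION WITH QUESTIONS OF LARGE BUT FIXED WIDTH

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chokr and Kreinovich showed that the entropy $S$ of a Dempster-Shafer knowledge is the number of binary questions per event needed to learn the outcomes of a long series of events. Each of their questions refers to the entire series. We ask what happens if a question may mention at most $b$ events. Questions are chosen deterministically, may depend on earlier answers, and are counted in the worst case over all series consistent with the knowledge.

We give the exact answer for every knowledge with at least two possible outcomes and every $b\ge b_0$, where $b_0$ is an absolute constant that we do not compute. Let $\beta$ be the largest mass of a statement that names a single outcome. If $\beta^b\le 1/2$, the number of questions per event is still $S$. Otherwise it exceeds $S$ by exactly the Kullback-Leibler divergence of a coin with bias $\beta$ from a coin with bias $2^{-1/b}$. A similar formula holds for probabilistic knowledge of positive entropy. The formula can fail for $b=2$, and it can fail if the questions must be asked in a bounded number of rounds.

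*Keywords:* complexity of knowledge acquisition, Dempster-Shafer formalism, locally encodable codes.

## 1. A SHORT INTRODUCTION TO THE PROBLEM

**Entropy counts questions.** Chokr and Kreinovich (1994) measure the incompleteness of a knowledge base by the number of yes-no questions that would complete it. They consider $N$ similar events and list all sequences of outcomes that agree with a given Dempster-Shafer (DS) knowledge. Finding the true sequence takes $NS+o(N)$ questions, where $S$ is the largest entropy of a distribution that agrees with the knowledge. They propose to multiply this number by the usual price of one question to estimate the cost of an update.

**But these are not usual questions.** Their strategy numbers the listed sequences and asks for the binary digits of the true number. To produce one such digit, an expert may have to examine all $N$ events. A fixed price per question makes more sense if each question mentions a bounded number $b$ of events. We call this number the *width*. How many questions do we need then, and which width is enough to get down to the entropy?

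**What was known.** If we cut the series into groups of $b$ events and use a Shannon code for each group, we lose at most $1/b$ questions per event.

Questions of bounded width that are all fixed in advance form a *locally encodable* source code (Montanari and Mossel, 2008; Mazumdar and Pal, 2021). This is the closest earlier model. Gallager (1962) showed that parity questions of this kind stay above the entropy of a biased coin. Mazumdar and Pal give lower bounds for arbitrary questions of this kind.

Under the related restriction of bounded coding delay, the loss can be exponentially small in the delay, but it is positive for almost every source (Shayevitz et al., 2014). Dagan et al. (2017) restrict the form of questions about a single event. None of these works determines the optimal rate for adaptive questions of a given width.

**What we are going to prove.** We determine this rate for all widths above an absolute constant. The loss depends on just one mass of the DS knowledge, and it vanishes at an explicit finite width. The constant does not depend on the knowledge or on the number of outcomes. Our proof makes it very large, so the result describes what is possible in principle and does not give a practical questionnaire.

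**The paper is organized** in the following way. Section 2 treats code lengths for a single distribution and explains the method. Section 3 contains the main result. Section 4 deals with small widths and with rounds, and Section 5 with probabilistic knowledge. All proofs are collected in Section 6.

## 2. SHANNON'S CODE LENGTHS WITH NARROW QUESTIONS

**Notation.** Logarithms are binary. The set of outcomes is $W=\{1,\dots,n\}$, with $n\ge2$. A *result* of $N$ events is a sequence $r\in W^N$. For a distribution $q$ on $W$, we write $H(q)$ for its entropy, and we put

$$I_q(r)=\sum_{t=1}^N\log\frac1{q_{r_t}},\qquad d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$

Constants in $O(\cdot)$ may depend on everything except $N$ and $r$. An *absolute* constant depends on nothing.

**Definitions.** A *question of width $b$* names at most $b$ events and asks for the value of a Boolean function of their outcomes. A *strategy of width $b$* is a deterministic rule that, given the answers so far, either selects the next such question or stops. It *identifies* the results in a set if different results from this set produce different sequences of answers.

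**An obstacle.** With unrestricted questions, Shannon's code identifies every $r$ in at most $I_q(r)+1$ questions. With width $b$, this is not always possible even approximately. To be sure that all $N$ outcomes are equal to $j$, we must mention every event, and this takes at least $N/b$ questions. So a bound $I_q(r)+o(N)$ for all $r$ requires $q_j\le2^{-1/b}$ for all $j$.

For large widths, there is no other obstacle.

**THEOREM 1.** *There is an absolute constant $b_0\geq 3$ with the following property. Let $b\ge b_0$, and let $q$ be a distribution with $0<q_j\le2^{-1/b}$ for all $j$. Then for every $N\ge2$ some strategy of width $b$ identifies every $r\in W^N$ in at most $I_q(r)+O(\log^2N)$ questions.*

**Why narrow questions can do the work of wide ones: an informal explanation.** Suppose that $z$ is an unknown fair bit that depends on a few events and that we shall have to learn anyway. Let $u$ be any other unknown bit, independent of $z$. We ask whether $z=u$. The two answers are equally likely, so nothing is wasted. From now on, $z$ can stand in for $u$ in our questions. Repeating this trick, we can run a Boolean circuit on unknown data, with unknown fair bits as its memory.

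This trick alone cannot give the exact condition of Theorem 1. If $q_1=2^{-1/b}$, then during a long run of 1's almost every question has to mention $b$ new events, and no room is left for $z$. So we alternate between two kinds of steps. Steps of the first kind need no memory, produce fair bits, and waste a little. Steps of the second kind use the memory. We tune them so that they repay the waste whenever the memory shrinks.

*Comment.* Several ingredients come from elsewhere. We obtain fair bits by the method of Elias (1972), and we use the linear-size hash functions of Ishai et al. (2008). Masking the wires of a computation to make it local is the idea of randomized encodings (Applebaum et al., 2006). Recovering the cost of auxiliary bits resembles the "bits-back" argument of Hinton and van Camp (1993).

## 3. THE DEMPSTER-SHAFER CASE

We first recall the definitions of Chokr and Kreinovich.

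**Definitions.** A *DS knowledge* consists of distinct nonempty sets $E_i\subseteq W$, called *statements*, and *masses* $m_i>0$ with $\sum m_i=1$. We discard impossible outcomes, so the statements cover $W$. We continue to assume $n\ge2$.

Fix $k>0$. A result $r$ is *consistent* with the knowledge if the events can be partitioned into sets $J_i$ such that $r_t\in E_i$ for $t\in J_i$, and

$$\bigl||J_i|-Nm_i\bigr|\le k\sqrt{m_i(1-m_i)N}\quad\text{for all }i.$$

If there are $N_{cons}$ consistent results, we put $Q(N)=\lceil\log N_{cons}\rceil$. This is the number of unrestricted questions that we need.

A distribution $p$ is *consistent* with the knowledge if $p_j=\sum_iz_{ij}$ for some $z_{ij}\ge0$ such that $\sum_jz_{ij}=m_i$ and $z_{ij}=0$ for $j\notin E_i$. The *entropy* $S$ of the knowledge is the largest entropy of a consistent distribution.

**New definitions.** Let $Q_b(N)$ be the least $Q$ such that some strategy of width $b$ identifies the consistent results and asks at most $Q$ questions on each of them. A width $b$ is *sufficient* if $Q_b(N)/N\to S$.

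Let $\beta$ be the largest mass of a one-element statement, with $\beta=0$ if there is no such statement. Our assumptions imply $\beta<1$. Put

$$S_b=\begin{cases}S&\text{if }\beta\le2^{-1/b},\\ S+d(\beta\,\|\,2^{-1/b})&\text{if }\beta>2^{-1/b}.\end{cases}$$

**MAIN THEOREM.** *For every DS knowledge with at least two possible outcomes and every $b\ge b_0$,*

$$Q_b(N)=NS_b+O(\sqrt N).$$

*If in addition $\beta\le2^{-1/b}$, then $Q(N)\le Q_b(N)\le Q(N)+O(\log^2N)$. The lower bound $Q_b(N)\ge NS_b-O(\log N)$ holds for every $b\ge2$.*

Since $Q_b(N)$ cannot increase with $b$, we get the following.

**COROLLARY.** *If $\beta\le2^{-1/b_0}$, then width $b_0$ is sufficient. Otherwise the least sufficient width is exactly $\lceil1/\log(1/\beta)\rceil$.*

*Comments.* 1. The loss $S_b-S$ does not depend on the number of outcomes or on how the statements overlap. For $b\ge b_0$, there is a loss only if the expert is almost sure of one particular outcome.

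2\. One might guess that the least sufficient width is about $1/S$, since $NS$ questions of that width can just mention all the events. This guess is wrong. Take the diagnosis example of Chokr and Kreinovich, in which a component fails with a small probability $\rho$. As $\rho\to0$, the least sufficient width is asymptotic to $(\ln2)/\rho$, which is about $\ln(1/\rho)$ times larger than $1/S$.

3\. The lower bound does not involve $b_0$. For example, if one outcome has mass $0.99$, then no width below 69 is sufficient.

## 4. THE RESTRICTIONS ARE NEEDED, BUT SOMETIMES TWO EVENTS ARE ENOUGH

**Can we take $b_0=2$?** No, as a simple coin shows.

**PROPOSITION 1.** *Let the statements $\{1\}$ and $\{2\}$ have masses $2/3$ and $1/3$. Then $\beta<2^{-1/2}$, but $\liminf Q_2(N)/N>S$.*

We do not know whether the formula of the Main Theorem holds for all $b\ge3$.

**Width two is sometimes enough.** *Total ignorance* is the knowledge whose only statement is $W$. For it, every result is consistent, and $S=\log n$.

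**PROPOSITION 2.** *For total ignorance, $Q_1(N)=N\lceil\log n\rceil$. There is an absolute constant $n_0$ such that for $n\ge n_0$ we have $Q_2(N)=N\log n+O(\log^2N)$.*

**Can we send the expert a few questionnaires instead?** We say that a strategy has $R$ *rounds* if it asks $R$ lists of questions, each list being determined by the answers to the earlier lists.

**PROPOSITION 3.** *Consider total ignorance with $n=3$. For every $b$ and $R$ there is $\varepsilon>0$ such that every identifying strategy of width $b$ with $R$ rounds asks at least $N(S+\varepsilon)$ questions in the worst case.*

## 5. PROBABILISTIC KNOWLEDGE

**Definitions.** A *probabilistic knowledge* (Nilsson, 1986) assigns probabilities $\pi_i$ to finitely many sets $E_i\subseteq W$. A distribution is *consistent* with it if it gives each $E_i$ the probability $\pi_i$. A result is *consistent* with it if, for each $i$, the number of outcomes in $E_i$ differs from $N\pi_i$ by at most $k\sqrt{\pi_i(1-\pi_i)N}$. The quantities $S$ and $Q_b(N)$ are defined as before.

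For a distribution $p$ with largest probability $p_{\max}$, put

$$H_b(p)=\begin{cases}H(p)&\text{if }p_{\max}\le2^{-1/b},\\ H(p)+d(p_{\max}\,\|\,2^{-1/b})&\text{otherwise.}\end{cases}$$

**THEOREM 2.** *Suppose that a probabilistic knowledge has a consistent distribution of positive entropy, and let $b\ge b_0$. Then $Q_b(N)/N$ tends to the maximum of $H_b(p)$ over the consistent distributions $p$. This maximum equals $S$ if and only if the consistent distribution of largest entropy has no probability above $2^{-1/b}$.*

## 6. PROOFS

Throughout, $\gamma=2^{-1/b}$.

### Proof of Theorem 1

We use the following published result.

**Fact** (Ishai et al., 2008). *There is an absolute constant $C_0$ with the following property. For every $L\ge1$ there is a random function $\psi:\{0,1\}^L\to\{0,1\}^L$ such that each realization is computed by a circuit of at most $C_0L$ two-input gates, and $(\psi(x),\psi(x'))$ is uniformly distributed whenever $x\ne x'$.*

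By dropping output bits, we get the same statement for shorter outputs.

**Finding an unknown sequence with a circuit.** A *circuit procedure* starts with unknown input bits, called *wires*. At each step it either creates a new wire as a Boolean function of two existing wires (a *gate*), or *reads* a wire. Its choices may depend on what it has read.

**Lemma 1.** *There is an absolute integer constant $\Gamma\ge1$ with the following property. Fix a prefix code, with lengths $\lambda(c)\ge1$, on a finite set. Let the input wires be the digits of the codewords of an unknown sequence $c_1,\dots,c_\ell$, each codeword padded with zeros. Then some circuit procedure finds the sequence with at most $\Gamma\sum_t\lambda(c_t)$ gates and at most*

$$\sum_t\log\frac1{\nu(c_t)}+C\log(\ell+1)$$

*readings. This bound holds simultaneously for all positive $\nu$ with $\sum_c\nu(c)\le1$, and $C$ depends only on the code.*

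*Proof.* In steps (a) and (b), all implied constants are absolute.

(a) Suppose that a string of $L$ wires is known to lie in a set $X$. We show how to find it with $O(L)$ gates and $\log|X|+O(\log(L+1))$ readings. Put $a=\log|X|$, and repeat the following while $|X|>1$.

First, if there are more than $\lceil2a\rceil$ wires, replace them by $\lceil2a\rceil$ hash bits that are injective on $X$. Such a realization of $\psi$ exists, because the expected number of colliding pairs is less than 1. If $a<8$, read all of the at most 16 wires and stop.

Otherwise, hash the current wires to $t=\lfloor a/2\rfloor$ bits. The number of elements of $X$ with a given hash value has mean $\mu=|X|2^{-t}$ and variance less than $\mu$. By Chebyshev's inequality, the probability that one of these $2^t$ numbers exceeds $2\mu$ is less than $2^t/\mu\le1$. Choose a realization for which none does. Read the $t$ hash bits, and keep in $X$ only the matching strings. The new value $a'$ satisfies

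$$a'\le a-t+1\le3a/4.$$

So $a$ decreases geometrically from an initial value of at most $L$. There are $O(\log(L+1))$ repetitions, and they use $O(L)$ gates in all. Adding the inequalities $t\le a-a'+1$ gives the bound on readings.

(b) Given an arbitrary string of $L\geq 1$ wires, compute its number $j$ of ones by a tree of adders, with $O(L)$ gates. Read this number, and apply (a) to the strings with $j$ ones. This takes $\log\binom Lj+O(\log(L+1))$ readings.

(c) Visit the inner nodes of the code tree from the root down. At each node we already know which codewords pass through it. If there are any, we apply (b) to their next digits. The lengths of all these strings add up to $\sum_t\lambda(c_t)$. The binomial coefficients multiply to the number $T$ of distinct rearrangements of $c_1,\dots,c_\ell$. Finally, $T\prod_t\nu(c_t)\le1$. Q.E.D.

**Blocks, cells and spare bits.** Let $b\ge2$ and $B=\lfloor b/2\rfloor$. A *block* is a set of $B$ consecutive events. A *system of cells* is a partition of $W^B$ into sets, called *cells*, such that the size of each cell is a power of 4 and its words have equal probability under $q$.

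For a cell $c$, let $2^{w(c)}$ be its size and $I(c)$ the common value of $I_q$ on it. Its probability is $P(c)=2^{w(c)-I(c)}$. Fix a prefix code for the cells with lengths

$$\lambda(c)=\lfloor\log(1/P(c))\rfloor+1.$$

Label the words of each cell by the binary strings of length $w(c)$. Once the cell of a block is known, we call the digits of its label *spare bits*. Each spare bit is a known function of that block, and together they determine the block. Since $w(c)$ is even, we can arrange them in pairs.

A *group* consists of $b$ consecutive events: two blocks and, if $b$ is odd, one extra event. Its *class* $a$ consists of the two cells and the extra outcome. Let $P(a)$ be the probability of the class and $w(a)$ the sum of the two values of $w$. The common value of $I_q$ on the class is $w(a)+\log(1/P(a))$. Put

$$\delta=\frac1{100\Gamma},\qquad \eta=2\Gamma\delta=\frac1{50},\qquad l(a)=\Bigl\lfloor\log\frac1{P(a)}+\delta w(a)\Bigr\rfloor.$$

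**Lemma 2.** *Let $q$ be a positive distribution, and suppose that a system of cells satisfies*

$$\sum_a2^{-l(a)}\le1,\tag{A}$$

$$\sum_cP(c)\,2^{\delta(2\Gamma\lambda(c)+1-w(c))}\le1.\tag{B}$$

*Then some strategy of width $b$ identifies every $r\in W^N$ in at most $I_q(r)+O(\log^2N)$ questions.*

*Proof.* We process the events in order. At any moment between steps, the processed events are known except for a *stock* of $s$ spare bits. Define the *waste* as

$$U=(\text{number of questions asked})+s-I_q(\text{processed events}).$$

Initially $U=s=0$. We use two kinds of steps.

*A direct step* processes one group. By (A) and Kraft's inequality, the classes have a prefix code with lengths $l(a)$. We ask for the digits of the codeword one by one; these questions have width $b$. The stock grows by $w(a)$, and

$$\Delta U=l(a)-\log(1/P(a))\le\delta\,\Delta s.\tag1$$

*A circuit step* processes $\ell$ new blocks by running Lemma 1 on their cells. We maintain the property that every wire is a known function of a single block. This is true of the input wires. So a reading is a question of width $B$.

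To create a gate $F(u,v)$, take from the stock a pair $z,z'$ of spare bits of one block. Ask for $e=z\oplus u$, and then for

$$e'=z'\oplus F(z\oplus e,v).$$

Each of these two questions involves at most two blocks. Afterwards $F(u,v)=z'\oplus e'$ is a known function of one block, as required. At the end of the step, the cells are known, and hence so are all wires. So $z=e\oplus u$ and $z'=e'\oplus F(u,v)$ are known too, and they leave the stock.

Put $g=2\Gamma\max_c\lambda(c)$. The stock suffices for the step if $s\ge g\ell$.

Suppose that the step uses $G$ gates and $R$ readings. It asks $2G+R$ questions, and

$$\Delta s=\sum_tw(c_t)-2G\ge\sum_t\bigl(w(c_t)-2\Gamma\lambda(c_t)\bigr),\qquad \Delta U=R-\sum_t\log\frac1{P(c_t)}.$$

We apply the bound of Lemma 1 twice: with $\nu=P$, and with $\nu(c)$ equal to the summand in (B). For some $A\ge1$ independent of $N$, this gives

$$\Delta U\le A\log N+\delta\min(0,\Delta s-\ell).\tag2$$

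*The schedule.* Put $s_0=\lceil4gA\log N/\delta\rceil$. As long as at least $b$ events remain, we act as follows. If $s<s_0$, we make a direct step. Otherwise we make a circuit step with $\ell=\lfloor s/g\rfloor$ blocks. If fewer blocks remain, we take all of them and call the step *short*; this happens at most once. At the end, we ask for each bit in the stock, and we learn the fewer than $b$ remaining events in $O(1)$ questions. The total number of questions is at most $I_q(r)+U+O(1)$, where $U$ is the waste after the last step.

*Bounding the waste.* Put $s_1=s_0+\max_aw(a)$, and define $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(s)=\delta\min(1,s_1/s).$$

In a direct step the stock stays at most $s_1$, so (1) gives $\Delta U\le\Delta\varphi$.

In a circuit step that is not short, we have $s\ge s_0$ and $s/(2g)\le\ell\le s$. Therefore

$$\varphi(s+\ell)-\varphi(s)\ge\ell\,\varphi'(2s)\ge\frac s{2g}\cdot\frac{\delta s_0}{2s}\ge A\log N.$$

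Since $0\le\varphi'\le\delta$, we also have

$$\varphi(s+\Delta s)\ge\varphi(s+\ell)+\delta\min(0,\Delta s-\ell).$$

Together with (2), these inequalities again give $\Delta U\le\Delta\varphi$. In a short step, (2) gives $\Delta U\le\Delta\varphi+A\log N$.

So in the end $U\le\varphi(s)+A\log N$. Since $s\le N\log n$ and $s_1=O(\log N)$, this is $O(\log^2N)$. Q.E.D.

**Checking (A) and (B).** Let outcome 1 be a most probable one, and put $\rho=1-q_1$. We call $q$ *tame* if

$$\sum_{j\ne1}\sqrt{q_j}\le6\sqrt\rho.$$

**Lemma 3.** *There is an absolute constant $b_0\ge3$ such that, for $b\ge b_0$, every positive tame $q$ with $q_1\le\gamma$ has a system of cells satisfying (A) and (B).*

*Proof.* A *type* $\tau$ is the set of all rearrangements of a word in $W^B$. Write $|\tau|$ in base 4, and cut $\tau$ accordingly into cells, at most three of each size. Summing a geometric series, we get

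$$\sum_{c\subseteq\tau}\sqrt{P(c)}\le6\sqrt{P(\tau)}.\tag3$$

A type is determined by the numbers $\tau_j$ of occurrences of the outcomes $j\ne1$. In the next formula, $j$ runs over these outcomes. Put $x_j=\sqrt{Bq_j}$ and $y=B\rho$. By the Cauchy-Schwarz inequality,

$$\begin{aligned}\Bigl(\sum_\tau\sqrt{P(\tau)}\Bigr)^2&\le\Bigl(\sum_\tau\prod_j(1+1/x_j)^{-\tau_j}\Bigr)\Bigl(\sum_\tau P(\tau)\prod_j(1+1/x_j)^{\tau_j}\Bigr)\\&\le\prod_j(1+x_j)\cdot\Bigl(1+\sum_j\frac{q_j}{x_j}\Bigr)^B\le\exp\Bigl(2\sum_jx_j\Bigr).\end{aligned}$$

Tameness means that $\sum_jx_j\le6\sqrt y$. Hence $\sum_c\sqrt{P(c)}\le6e^{6\sqrt y}$.

Let $c_0$ be the cell that consists of the word $11\dots1$. For $B\ge2$, every other word has probability at most $\rho(1-\rho)^{B-1}\le(y/B)e^{-y/2}$. Using $2^{-w(c)}=2^{-I(c)}/P(c)$ and $1-\eta-\delta\ge1/2$, we obtain

$$\Sigma:=\sum_{c\ne c_0}P(c)^{1-\eta}2^{-\delta w(c)}\le6B^{-\delta}\,y^\delta e^{-\delta y/2+6\sqrt y}.$$

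The factor that depends on $y$ is bounded on $y>0$ by an absolute constant. So we can choose an absolute $b_0$ such that $b\ge b_0$ implies $\Sigma\le1/20$ and $B\ge7$.

*Proof of (B).* Since $\lambda(c)\le\log(1/P(c))+1$, the summand of (B) is at most

$$2^{2\eta}P(c)^{1-\eta}2^{-\delta w(c)}.\tag4$$

We have $P(c_0)\le2^{-B/b}\le2^{-1/3}$. So the sum in (B) is at most

$$2^{2\eta-(1-\eta)/3}+2\Sigma<0.9+0.1.$$

*Proof of (A).* The class of the word of $b$ ones has probability $q_1^b\le1/2$. So it has $l(a)\ge1$ and contributes at most $1/2$. For the other classes we use $2^{-l(a)}\le2P(a)2^{-\delta w(a)}$.

The classes whose first cell is not $c_0$ contribute at most $2\Sigma$, and so do those whose second cell is not $c_0$. In the remaining classes, only the extra outcome differs from 1. Their total probability is at most $\rho(1-\rho)^{2B}\le1/B$. So the sum in (A) is at most $1/2+4\Sigma+2/B\le1$. Q.E.D.

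**From tame distributions to all distributions.** The next lemma is what makes $b_0$ independent of $n$. By a *share* of a set $V$ we mean a probability conditional on $V$.

**Lemma 4.** *Let $\gamma\ge3/4$, and suppose that no element of $V\subseteq W$ has a share above $\gamma$. Then $V$ can be divided into at least two parts so that:*

* *the shares of the parts form a tame distribution with no value above $\gamma$;*
* *each part is either a single outcome, or a set within which no element has a share above $3/4$.*

*Proof.* To *peel* a set $V'$, repeatedly remove an element that has more than $3/4$ of the remaining probability, as long as there is one. The removed elements, followed by the remainder if it is nonempty, form parts $V'_0,V'_1,\dots$ with $q(V'_i)\le4^{-i}q(V')$. Therefore

$$\sum_i\sqrt{q(V'_i)}\le2\sqrt{q(V')}.$$

If some element of $V$ has a share of at least $1/4$, let $V'$ consist of that element. Otherwise, add elements to $V'$ one at a time until its share lies in $[1/4,1/2]$. Peel both $V'$ and $V\setminus V'$. All the resulting parts have shares at most $\gamma$, and they are of the required kinds.

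It remains to check tameness. Let $1-\rho$ be the largest share of a part. If $V'$ has a share of at most $3/4$, then $\rho\ge1/4$, and the square roots of all the shares add up to at most $2\sqrt2\le6\sqrt\rho$. Otherwise $V'$ is a single outcome and is the largest part. The square roots of the other shares then add up to at most $2\sqrt\rho$. Q.E.D.

**End of the proof of Theorem 1.** Since $b\ge3$, we have $\gamma>3/4$. Apply Lemma 4 to $W$. By Lemmas 2 and 3, applied to the distribution of the parts, we can learn which part contains the outcome of each event. A question about the parts of $b$ events is a question of width $b$.

For each part with more than one element, repeat the construction on the events that fell into it. There are fewer than $n$ stages. The shares along the path to an outcome $j$ multiply to $q_j$. So the numbers of questions add up to at most $I_q(r)+O(\log^2N)$. Q.E.D.

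### Proof of the Main Theorem

We use the standard bound that a sequence of length $N$ with frequencies $f$ has at least $(N+1)^{-n}2^{NH(f)}$ distinct rearrangements (Cover and Thomas, 2006, Chapter 11). Note that every rearrangement of a consistent result is consistent.

**Lemma 5.** *Let $b\ge2$, and let $f$ be the frequencies of a nonconstant result. A strategy of width $b$ that identifies all rearrangements of this result asks at least $NH_b(f)-n\log(N+1)-2$ questions on one of them.*

*Proof.* If $f_{\max}\le\gamma$, this is the counting bound. So let $f_1>\gamma$. Let $u=N(1-f_1)\ge1$ be the number of outcomes different from 1, and let $f'$ be the frequencies among these $u$ outcomes. Put

$$M=\Bigl\lceil\frac u{1-\gamma}\Bigr\rceil\le N,\qquad t=\Bigl\lfloor\frac{N-M}b\Bigr\rfloor.$$

Answer the first $t$ questions as if all outcomes were 1. At least $M$ events remain unmentioned; fix $M$ of them. All rearrangements that put the $u$ exceptional outcomes among these $M$ events agree with our answers. There are at least two such rearrangements, since $M>u$. So the strategy cannot stop during these $t$ questions, and it must still distinguish all of these rearrangements.

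Let $h$ denote the binary entropy function. The counting bound shows that the total number of questions is, in the worst case, at least

$$t+Mh(u/M)+uH(f')-n\log(N+1).$$

The function $x\,h(u/x)$ increases in $x$, so

$$Mh(u/M)\ge\frac u{1-\gamma}\,h(\gamma)=\frac{u\gamma}{(1-\gamma)b}+u\log\frac1{1-\gamma}.$$

Also, $t\ge\bigl(N-u/(1-\gamma)\bigr)/b-2$. It remains to note that

$$\frac{N-u}b+u\log\frac1{1-\gamma}+uH(f')=NH_b(f).$$

Q.E.D.

**The distribution of largest entropy.** Let $p$ be the consistent distribution of largest entropy, and let $z_{ij}$ be the corresponding numbers. Then

$$z_{ij}>0\ \text{ and }\ j'\in E_i\quad\Longrightarrow\quad p_j\le p_{j'}.\tag5$$

Indeed, otherwise we could increase the entropy by moving a little of the mass $m_i$ from $j$ to $j'$. This property is well known; cf. Meyerowitz et al. (1994).

Since the statements cover $W$, (5) implies that all $p_j$ are positive. If $p_j>1/2$, then (5) shows that $j$ receives mass only from the statement $\{j\}$. We also always have $\beta\le p_{\max}$. So $p_{\max}=\beta$ whenever either number exceeds $1/2$. For $b\ge2$ we have $\gamma>1/2$, and therefore $H_b(p)=S_b$.

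**The lower bound.** Round the numbers $Nz_{ij}$ up or down to integers with sum $N$. For large $N$, these integers describe a nonconstant consistent result with frequencies $f=p+O(1/N)$. The function $H_b$ is Lipschitz near $p$. So Lemma 5 gives $Q_b(N)\ge NS_b-O(\log N)$ for every $b\ge2$.

**The upper bound.** If $\beta\le\gamma$, put $q=p$. Otherwise, number the outcomes so that $p_1=\beta$, and put

$$q_1=\gamma,\qquad q_j=p_j\,\frac{1-\gamma}{1-\beta}\quad(j\ne1).$$

In both cases $0<q_j\le\gamma$, the numbers $q_j$ are ordered in the same way as the $p_j$, and $\sum_jp_j\log(1/q_j)=S_b$.

Put $L_i=\max_{j\in E_i}\log(1/q_j)$. By (5), $\log(1/q_j)=L_i$ whenever $z_{ij}>0$. Hence $\sum_im_iL_i=S_b$. For a consistent result $r$ with sets $J_i$, we get

$$I_q(r)\le\sum_i|J_i|L_i\le NS_b+O(\sqrt N).\tag6$$

Theorem 1 now gives the upper bound for $b\ge b_0$.

**The comparison with $Q(N)$.** Let $\beta\le\gamma$, so that $q=p$. Take any consistent $r$, with sets $J_i$. Round the numbers $|J_i|z_{ij}/m_i$ up or down to integers, keeping their sum over $j$ equal to $|J_i|$. We obtain a consistent result with frequencies $f=p+O(N^{-1/2})$ and with

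$$N\sum_jf_j\log(1/p_j)=\sum_i|J_i|L_i.$$

Since $p$ is positive, the divergence $\sum_jf_j\log(f_j/p_j)$ is $O(1/N)$. Counting the rearrangements of this result and using (6), we get

$$Q(N)\ge NH(f)-O(\log N)=\sum_i|J_i|L_i-O(\log N)\ge I_p(r)-O(\log N).$$

This holds uniformly in $r$, so Theorem 1 gives $Q_b(N)\le Q(N)+O(\log^2N)$. The inequality $Q(N)\le Q_b(N)$ is the counting bound. Q.E.D.

### Proof of Theorem 2

Let $\mathcal P$ be the polytope of consistent distributions, and put $K(p,q)=\sum_jp_j\log(1/q_j)$. We first check that

$$H_b(p)=\min\{K(p,q):q\text{ is a distribution with }q_{\max}\le\gamma\}.\tag7$$

If $p_{\max}\le\gamma$, the minimum is attained at $q=p$. If $p_1>\gamma$, the log-sum inequality gives

$$K(p,q)\ge H(p)+d(p_1\|q_1)\ge H(p)+d(p_1\|\gamma).$$

Equality holds when $q_1=\gamma$ and the other $q_j$ are proportional to the $p_j$ (or are arbitrary, if $p_1=1$).

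*Upper bound.* Fix $0<\varepsilon<1$. Apply the minimax theorem to $K$, with $p\in\mathcal P$ and with $q$ ranging over the distributions that satisfy $\varepsilon/n\le q_j\le\gamma$. Mixing a minimizer in (7) with the uniform distribution, taken with weight $\varepsilon$, gives such a $q$ and increases $K$ by at most $\log\frac1{1-\varepsilon}$. So there is a single such $q$ with

$$\max_{p\in\mathcal P}K(p,q)\le\max_{p\in\mathcal P}H_b(p)+\log\frac1{1-\varepsilon}.$$

By compactness, the frequencies of consistent results approach $\mathcal P$ uniformly as $N\to\infty$. Apply Theorem 1 to this $q$, and let $\varepsilon\to0$.

*Lower bound.* Let $p\in\mathcal P$ have positive entropy. Round the numbers $Np_j$ up or down to integers with sum $N$. For large $N$ this gives a nonconstant consistent result. In particular, the conditions with $\pi_i\in\{0,1\}$ hold exactly, because zeros stay zeros. By Lemma 5 and the continuity of $H_b$, we get $\liminf Q_b(N)/N\ge H_b(p)$. Such $p$ are dense in $\mathcal P$.

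*The threshold.* Let $p^*$ have the largest entropy in $\mathcal P$. If $p^*_{\max}>\gamma$, then $H_b(p^*)>S$. Otherwise, for each $p\in\mathcal P$, the derivative of the entropy at $p^*$ in the direction of $p$ is nonpositive, which means that $K(p,p^*)\le S$. By (7), $H_b(p)\le S=H_b(p^*)$. Q.E.D.

### Proofs of the statements from Section 4

**Proposition 1.** View an optimal strategy as a decision tree of depth $Q=Q_2(N)$. Let $\mu$ be the law of $N$ independent events with probabilities $2/3$ and $1/3$. Call a question *fresh* if it mentions two events, neither of which was mentioned before.

Let $x$ be the conditional probability of the answer "yes" to a question. We always have $\sqrt{x/2}+\sqrt{(1-x)/2}\le1$. For a fresh question, $x$ is a multiple of $1/9$, so this sum is at most

$$\kappa=\sqrt{5/18}+\sqrt{4/18}<1.$$

Let $F(v)$ be the number of fresh questions on the path to a leaf $v$. By induction on the tree,

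$$\sum_v\sqrt{\mu(v)\,2^{-\mathrm{depth}(v)}}\;\kappa^{-F(v)}\le1.$$

Suppose that a consistent $r$ leads to $v$, and that $u$ events are never mentioned on the way. Then $\mu(v)\ge(3/2)^u\mu(r)\ge\kappa^{-2u}\mu(r)$. At most $Q+F(v)$ events are mentioned, so $F(v)+u\ge N-Q$. Hence this leaf contributes at least $\sqrt{\mu(r)2^{-Q}}\,\kappa^{-(N-Q)}$.

There are $2^{NS+o(N)}$ such leaves, and $\mu(r)=2^{-NS+o(N)}$ for each of them. Taking logarithms, we get

$$Q\ge NS+2(N-Q)\log(1/\kappa)-o(N).$$

Since $S<1$, it follows that $\liminf Q/N>S$. Q.E.D.

**Proposition 2.** For width 1, answer each question so as to keep at least half of the candidate outcomes of the event concerned. Then each event takes at least $\lceil\log n\rceil$ questions, and this many suffice.

For width 2, we have $B=1$. Let $q$ be uniform. Cut $W$ itself into cells according to the base 4 expansion of $n$. As in (3), $\sum_c\sqrt{P(c)}\le6$. Since $2^{-w(c)}=1/(nP(c))$, we get

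$$\sum_cP(c)^{1-\eta}2^{-\delta w(c)}\le6n^{-\delta}.$$

By (4), the sum in (B) is at most $12n^{-\delta}$. The sum in (A) is at most $2(6n^{-\delta})^2$. Both are at most 1 when $n^\delta\ge12$, and then Lemma 2 applies. The matching lower bound is the counting bound. Q.E.D.

**Proposition 3.** Let the result be uniformly random. Let $Y_i$ be the list of answers in round $i$, let $t_i$ be its expected length, and let $H_i$ be the entropy of $Y_i$ conditional on the earlier lists. Then $H_i\le t_i$ and $\sum_iH_i=N\log3$. Put $\Delta=\sum_it_i-N\log3$. It follows that $t_i-H_i\le\Delta$ for every $i$.

Now condition also on the outcomes of all events mentioned before round $i$. Given the earlier lists, these outcomes have entropy at most $b\log3\cdot\sum_{j<i}t_j$. The other outcomes remain independent and uniform. So the probability of "yes" for each question in round $i$ is a multiple of $3^{-b}$, and its entropy is at most $1-\theta$ for some $\theta>0$ that depends only on $b$. Therefore

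$$H_i\le b\log3\cdot\sum_{j<i}t_j+(1-\theta)t_i,\qquad\text{and so}\qquad\theta t_i\le\Delta+b\log3\cdot\sum_{j<i}t_j.$$

By induction, $\sum_it_i\le C\Delta$, where $C$ depends only on $b$ and $R$. Thus $\Delta\ge(N\log3)/C$. The worst-case number of questions is at least the expected number, which is $NS+\Delta$. Q.E.D.
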